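# String stability and delay-based spacing for nonlinear platoons without leader information on slowly varying roads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Platoons of identical nonlinear vehicles are studied in which each vehicle senses only its predecessor and the road conditions depend on position. The road must vary slowly, but it may be infinite and aperiodic, and its range of variation need not be small. Suppose that, at a given traffic flow, the strict linear string stability test holds for each frozen road condition and long waves are nowhere at rest relative to the road. It is shown that the platoon then has an exact motion with delay-based spacing, whichever spacing policy its controller was designed for. This motion is string stable for the nonlinear dynamics: small deviations of all initial states and of the lead vehicle's velocity cause proportionally small errors, uniformly in time, in the road and in the number $N$ of vehicles. No small-gain or monotonicity condition is used. The condition on the wave speed is sharp. If it fails on a level road and road conditions affect the equilibrium gap, the gain from the road to the errors grows at least as $\sqrt N$.

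## I. Introduction

Grades and speed limits are attached to positions on the road. Each vehicle in a platoon therefore meets the same disturbance as its predecessor, slightly later. Whether the resulting errors accumulate along a long platoon is a basic question for the automation of heavy-duty vehicles.

Besselink and Johansson [1] approached it through the delay-based spacing policy, in which each vehicle repeats its predecessor's trajectory after a fixed time (see also [2]). All vehicles then have the same velocity profile in space. Their controller is built specifically to track this policy. Its disturbance string stability follows from a small-gain theorem, and the gain is below one only when every vehicle receives the timing of the lead vehicle.

A vehicle that merely follows its predecessor must reproduce any constant velocity, so its gain is at least one. Such platoons are usually certified by a frequency-domain test on the linearization [3]. Sufficient conditions for nonlinear strings are given in [4]–[6]. Recent nonlinear designs [7], [8] achieve unit gain per vehicle, with additive terms that accumulate along the string. Disturbances that differ between vehicles lead to impossibility results [9].

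On a varying road there is no uniform equilibrium about which to apply the usual test. A particular controller for rolling terrain is analyzed in the frequency domain in [10]. Stationary profiles are studied in [11] for a monotone first-order model with one change of road condition, and in [12] for a fixed number of vehicles on a ring with a bottleneck. These works do not give nonlinear estimates that are uniform in $N$ for general controllers and aperiodic roads.

This paper gives such estimates for identical vehicles on slowly varying roads, and makes three contributions. First, under the frozen linear test and a non-resonance condition, an exact delay-based motion is shown to exist. Second, this motion is proved locally string stable in the supremum norm, without leader information. Third, non-resonance is shown to be necessary for a uniform linear bound near a level road whose conditions affect the gap. Thus the policy of [1] describes the stable steady motion of a large class of controllers, including constant headway controllers.

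The guiding idea comes from kinematic wave theory, where the flow is constant along waves even on a varying road [13]. The platoon itself need not obey a maximum principle, so a substitute is proved for its time gaps. The linear part extends contour methods for convolution powers [14], [15] to aperiodic kernels. The nonlinear part propagates a discrete analogue of the logarithmic gradient bounds known for the heat equation [16]. A related supremum-norm theory for periodic waves with bounded phase errors is given in [17]. Here the accumulated phase error may be unbounded.

Section II introduces the model and the delay-based motion. Section III states the stability results, and Section IV contains the main argument. Examples and conclusions follow in Sections V and VI.

*Notation.* The first unit vector is $\mathsf e$, the imaginary unit is $\mathrm j$, the supremum norm is $\|\cdot\|$, and $u_\pm=\max\{\pm u,0\}$. A kernel acts by $(Tu)(x)=\int T(x,y)u(y)\,dy$, and $\hat m(\lambda)=\int m(\theta)e^{\lambda\theta}d\theta$. Positive constants $C,c$, and those implied by $O(\cdot)$, may change between lines. They never depend on $N$, the road or the solution.

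## II. Platoon model and delay-based motion

The lead vehicle has position $s_0$ and a continuous velocity $v_0$. The followers $i=1,\dots,N$ satisfy the closed-loop equations
$$
\dot s_i=v_i,\qquad \dot\xi_i=f\big(g_i,v_{i-1},\xi_i,w(s_i)\big),\qquad g_i=s_{i-1}-s_i, \tag{1}
$$
where $f$ is of class $C^2$. The first entry of $\xi_i$ is $v_i$, and the others may be actuator or controller states.

A *road* is a $C^2$ function $w$ from $\mathbb R$ to a fixed compact convex set $\mathcal W$, with $\|w''\|\le1$. Its entries may represent grade, rolling resistance or a reference speed. Its rate of variation is $\mu=\|w'\|$. If $w$ is the grade, a bound on $\mu$ restricts the vertical curvature of the hills, and not their height or steepness.

**Definition 1.** A *delay-based motion* with time gap $\tau$ is a function $X=(S,\Xi)$ on $\mathbb R$ with $\inf S'>0$ and
$$
S'=\mathsf e^{\mathrm T}\Xi,\qquad \Xi'(\sigma)=f\big(S(\sigma+\tau)-S(\sigma),\,S'(\sigma+\tau),\,\Xi(\sigma),\,w(S(\sigma))\big). \tag{2}
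$$
Its profiles in space are $\xi_{\rm ref}=\Xi\circ S^{-1}$, $v_{\rm ref}=\mathsf e^{\mathrm T}\xi_{\rm ref}$ and $g_{\rm ref}(s)=S(S^{-1}(s)+\tau)-s$.

Equivalently, $(s_i,\xi_i)(t)=X(t-i\tau)$ solves (1). Then $s_i(t)=s_{i-1}(t-\tau)$, which is the policy of [1]. From now on $\tau$ is fixed.

**Assumption 1.** There is a $C^1$ map $\bar\xi$ on $\mathcal W$, with first entry $\bar v>0$, such that $f(\tau\bar v(p),\bar v(p),\bar\xi(p),p)=0$ for all $p\in\mathcal W$.

Let $f_g,f_v,f_\xi,f_w$ be the partial derivatives of $f$ at this operating point, and put
$$
A_p=\begin{bmatrix}0&\mathsf e^{\mathrm T}\\-f_g&f_\xi\end{bmatrix},\qquad B_p=\begin{bmatrix}0\\f_g\end{bmatrix},\qquad \tilde B_p=\begin{bmatrix}0\\f_v\end{bmatrix}. \tag{3}
$$
The transfer function between successive vehicles on the frozen road is $G_p(\lambda)=\mathsf e^{\mathrm T}(\lambda I-A_p)^{-1}(B_p+A_p\tilde B_p)$. If $A_p$ is Hurwitz, then $A_p\mathsf e=-B_p$ gives $G_p(0)=1$, so
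$$
\log G_p(\lambda)=-h_p\lambda+\kappa_p\lambda^2+O(\lambda^3) \tag{4}
$$
with real $h_p$ and $\kappa_p$.

**Assumption 2** (strict linear test). For all $p\in\mathcal W$, the matrix $A_p$ is Hurwitz, $|G_p(\mathrm j\omega)|<1$ for $\omega\ne0$, and $\kappa_p>0$.

**Assumption 3** (non-resonance). For all $p\in\mathcal W$, $h_p\ne\tau$.

*Remark 1.* The number $h_p$ is the derivative of the equilibrium gap with respect to velocity. It is positive, because $|G_p(\lambda)|<1$ for $\lambda>0$ by the maximum modulus principle. A long wave passes one vehicle in time $h_p$, so its speed relative to the road is $\bar v(1-\tau/h_p)$. Assumption 3 says that this speed is nonzero.

*Remark 2.* Controllers that use $s_{i-1}(t-\Delta t)$ and $v_{i-1}(t-\Delta t)$ take the form (1) when the clock of vehicle $i$ is started at time $i\Delta t$. The physical time gap is then $\tau+\Delta t$. For this reason $\tau$ is allowed to be any real number.

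**Proposition 1.** *Under Assumptions 1–3 there are $\mu_0,\varepsilon_1,C>0$ such that every road with $\mu\le\mu_0$ has a delay-based motion with time gap $\tau$ and*
$$
\|\xi_{\rm ref}-\bar\xi\circ w\|+\|g_{\rm ref}-\tau\,\bar v\circ w\|+\|\xi_{\rm ref}'\|+\|g_{\rm ref}'\|\le C\mu. \tag{5}
$$
*Up to a time shift, it is the only one with $\|\xi_{\rm ref}-\bar\xi\circ w\|\le\varepsilon_1$.*

*Proof.* See Appendix B. ∎

## III. String stability on varying roads

Errors are measured from this motion at the position that a vehicle actually occupies:
$$
e_i=\begin{bmatrix}g_{\rm ref}(s_i)-g_i\\ \xi_i-\xi_{\rm ref}(s_i)\end{bmatrix}\quad(i\ge1),\qquad e_0=v_0-v_{\rm ref}(s_0). \tag{6}
$$
As in [1], $t_i(s)$ is the time at which vehicle $i$ passes $s$, and $\Delta_i(s)=t_i(s)-t_{i-1}(s)-\tau$ is the timing error.

**Theorem 2.** *Under Assumptions 1–3 there are $\mu_0,\varepsilon_0,C>0$ with the following property. Take any road with $\mu\le\mu_0$, any $N$ and any $0<\varepsilon\le\varepsilon_0$. If $|e_i(0)|\le\varepsilon$ for $i=1,\dots,N$ and $|e_0(t)|\le\varepsilon$ for $t\ge0$, then the solution of (1) exists for all $t\ge0$, and*
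$$
|e_i(t)|\le C\varepsilon,\qquad |\Delta_i(s)|\le C\varepsilon \tag{7}
$$
*for all $i\ge1$, all $t\ge0$ and all $s$ passed by both vehicles. If $e_0(t)\to0$, then $e_i(t)\to0$ for every $i$.*

*Proof.* See Section IV. ∎

The road does not appear on the right-hand side of (7). It determines the velocity profile, but creates no timing error. By (5), each vehicle also stays within $C(\varepsilon+\mu)$ of the frozen operating point at its own position. No rate of convergence uniform in $N$ is claimed.

Near a level road, the road can instead be treated as a disturbance, and there is an exact criterion. Let $f(\bar g,\bar v,\bar\xi,0)=0$ with $\bar v=\mathsf e^{\mathrm T}\bar\xi>0$. Put $\tilde e_i=(g_i-\bar g,\ \xi_i-\bar\xi)$ and $G^w(\lambda)=\mathsf e^{\mathrm T}(\lambda I-A_0)^{-1}[0\ \ f_w^{\mathrm T}]^{\mathrm T}$. The condition $G^w(0)\ne0$ means that the road affects the equilibrium gap.

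**Theorem 3.** *Let Assumption 2 hold at this equilibrium and let $G^w(0)\neq0$. The estimate*
$$
\sup_{i,t}|\tilde e_i(t)|\le C\Big(\max_i|\tilde e_i(0)|+\|v_0-\bar v\|+\|w\|+\|w'\|\Big) \tag{8}
$$
*holds for all sufficiently small data, with $C$ and the smallness threshold independent of $N$, if and only if $\bar g\ne h_0\bar v$. If $\bar g=h_0\bar v$, any constant valid for $N$ followers is at least $c\sqrt N$, even if the threshold depends on $N$.*

*Proof.* See Appendix F. ∎

*Remark 3.* It matters that the disturbance is fixed to the road. If vehicle $i$ instead receives a disturbance proportional to $\cos\omega(t-ih_0)$, the calculation in Appendix F gives a gain of at least $c\sqrt N$ for every $\bar g$. So (8) cannot be extended to independent disturbances.

## IV. Platoon string stability analysis

The plan is to trap all time gaps between $\tau-K\varepsilon$ and $\tau+K\varepsilon$. The margin to either bound approximately solves a linear recursion in the vehicle index. High powers of that recursion are almost positive, and a concave inequality supplies enough slack to absorb the errors.

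### A. Propagation operators

Let $\tau'$ satisfy $|\tau'-\tau|\le\frac12\min_p|\tau-h_p|$. All constants below are uniform in $\tau'$. Put
$$
H_p(\lambda)=e^{\tau'\lambda}G_p(\lambda),\qquad \gamma_p=\tau'-h_p\ne0 .
$$
Then $H_p$ is the transform of $\check H_p(\theta)=\mathsf e^{\mathrm T}e^{A_p(\tau'-\theta)}(B_p+A_p\tilde B_p)\mathbf 1_{\theta\le\tau'}$. Fix $a>0$ such that every $A_p+4aI$ is Hurwitz.

A real kernel $T$ is called *$\eta$-admissible* if $T1=1$ and, for some $\eta$-Lipschitz $p:\mathbb R\to\mathcal W$,
$$
|T(x,y)-\check H_{p(x)}(y-x)|\le\eta e^{-a|x-y|}. \tag{9}
$$
With $a_0$ as in the next lemma, a function $\Omega\ge0$ is called *tame* if $\Omega(y)\le e^{2a_0|x-y|}\Omega(x)$ for all $x,y$.

**Lemma 4.** *There are $a_0\in(0,a/4]$ and $c_0,n_0,C>0$ such that, for small $\eta$, every $\eta$-admissible $T$ has the following properties, uniformly in $x$ and $n\ge1$.*

1. *$\int T^n(x,y)_-\,dy\le Ce^{-c_0n}$, and hence $\int|T^n(x,y)|\,dy\le C$.*
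2. *$\int\min\{T^n(x,y)_+,T^{n+1}(x,y)_+\}\,dy\ge c_0n^{-1/2}$ for $n\ge n_0$.*
3. *For each $r>0$ there are $a_r,C_r,\eta_r>0$ such that $|T^n(x,y)|\le C_re^{rn-a_r|x-y|}$ if $\eta\le\eta_r$.*
4. *$\sum_{n\ge1}\int|T^n(x,y)|\,e^{-a_0|y-n\tau'-\theta|}dy\le C$ for every $\theta\in\mathbb R$.*
5. *Let $g$ be locally Lipschitz with $g'$ of polynomial growth. If $|(I-T)g|\le\Omega$ with $\Omega$ tame, then $|g(y)-g(x)|\le C\Omega(x)$ for $|x-y|\le1$.*

*Proof.* See Appendix C. ∎

Such kernels arise from linear systems
$$
D'=AD+B\,u(\cdot+\tau')+\tilde B\,u'(\cdot+\tau')+R. \tag{10}
$$
The coefficients are called *$\eta$-slow* if they lie within $\eta$ of $(A_{p(x)},B_{p(x)},\tilde B_{p(x)})$ for an $\eta$-Lipschitz $p$, and $\tilde B$ is $\eta$-Lipschitz with first entry zero.

**Lemma 5.** *For small $\eta$, $\eta$-slow coefficients determine a kernel $P$, vanishing for $y>x+\tau'$, with the following property. If locally Lipschitz functions $D,u$ of polynomial growth satisfy (10), and $|u|\le\Omega$, $|R|\le\tilde\Omega$ with $\Omega,\tilde\Omega$ tame, then*
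$$
|D|\le C(\Omega+\tilde\Omega),\qquad |\mathsf e^{\mathrm T}D-Pu|\le C\tilde\Omega .
$$
*If $\|V-\bar v\circ p\|\le\eta$, then the operator $Tu=P(Vu)/PV$ is $C\eta$-admissible.*

*Proof.* See Appendix D. ∎

For bounded $u$, write $\langle u\rangle(x)=\sup_y e^{-a_0|x-y|}|u(y)|$. Then $\langle\langle u\rangle\rangle=\langle u\rangle$. These envelopes, products of two of them, and sums of such functions are tame.

### B. Timing errors

Fix data as in Theorem 2. Vehicles with $e_i(0)=0$ can be appended, so let $i$ range over all positive integers. Put $\tilde v_i=v_i-v_{\rm ref}(s_i)$. In terms of profiles, (2) gives
$$
(1+g_{\rm ref}')v_{\rm ref}=v_{\rm ref}(s+g_{\rm ref}),\qquad \xi_{\rm ref}'v_{\rm ref}=f\big(g_{\rm ref},v_{\rm ref}(s+g_{\rm ref}),\xi_{\rm ref},w\big).
$$
Together with (1) and (5), this yields $\dot e_i=A_{w(s_i)}e_i+O\big(|\tilde v_{i-1}|+(\mu+|e_i|)|e_i|\big)$. The Lyapunov function in Appendix D therefore gives global existence and
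$$
|e_i(t)|\le Ce^{-at}|e_i(0)|+C\sup_{[0,t]}|\tilde v_{i-1}|, \tag{11}
$$
provided that $\mu$, $e_i(0)$ and $\tilde v_{i-1}$ are small. Iterating (11) loses a constant factor per vehicle. The rest of the section removes this loss.

The phases $q_i=S^{-1}(s_i)$ satisfy
$$
\dot q_i=1+\tilde v_i/v_{\rm ref}(s_i),\qquad g_i-g_{\rm ref}(s_i)=S(q_{i-1})-S(q_i+\tau). \tag{12}
$$
Extend the trajectories to $t<0$ by keeping $\dot s_i=v_i$ and letting $\xi_i-\xi_{\rm ref}(s_i)$ and $\tilde v_0$ equal $e^t$ times their initial values. By (12), $|e_i(t)|\le C\varepsilon$ for $t\le0$. The equation for $\xi_i$ now holds on $\mathbb R$ with an added term $d_i$ satisfying $|d_i|\le C\varepsilon\mathbf 1_{t\le0}$. Put $\rho_i=\sup_{t\in\mathbb R}|e_i(t)|$.

For $k\ge1$, describe vehicle $k$ in the variable $\sigma=t-k\tau'$, and call $t=\sigma+k\tau'$ the *time* of the point $(k,\sigma)$. Let $X_k(\sigma)$, $S_k(\sigma)$ and $V_k(\sigma)$ be its full state $(s_k,\xi_k)$, position and velocity. Define
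$$
D_k=X_{k+1}-X_k,\qquad u_k=S_{k+1}-S_k,\qquad z_k=u_k/V_k . \tag{13}
$$
Thus $z_k$ measures, in units of time, the deviation from the delay-based policy with time gap $\tau'$. By (12),
$$
|D_k|\le C(\rho_k+\rho_{k+1}+|\tau'-\tau|). \tag{14}
$$
The terms $d_k$ and $d_{k+1}$ are bounded by a constant times the tame function $\Omega_k(\sigma)=\varepsilon\min\{1,e^{-a_0(\sigma+k\tau')}\}$.

**Lemma 6.** *Let $\mu$ and $\rho$ be small, and suppose that $\varepsilon$, $|\tau'-\tau|$ and $\rho_1,\dots,\rho_{i+1}$ are at most $\rho$.*

1. *For $2\le k\le i$, $|D_k|\le C(\langle z_{k-1}\rangle+\Omega_k)$.*
2. *If $i\ge2$, there is a $C(\mu+\rho)$-admissible kernel $T_i$, vanishing for $y>x+\tau'$, such that for $2\le k\le i$*
$$
|z_k-T_iz_{k-1}|\le C(E^2+E\Omega_i+\Omega_k),\qquad E=\sum_{l=k-1}^{i}\langle D_l\rangle .
$$
3. *For $\tau'=\tau$, $\rho_{i+1}\le C\big(\|z_i\|+\|d_{i+1}\|+\rho_i^2+\rho_{i+1}^2\big)$.*

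*Proof.* See Appendix E. ∎

### C. Proof of Theorem 2

The constants are chosen in the following order. Put $r=c_0/40$ and $b=\min\{a_0,a_r/2\}$. Take $\mu_0$ small enough for the preceding lemmas, including Lemma 4(3) with this $r$. Then choose $\delta>0$ small, $K$ large, and finally $\varepsilon_0$ small. Constants denoted by $C$ or $c$ do not depend on $\delta$, $K$ or $\varepsilon$. Set
$$
\rho=\varepsilon^{9/10},\qquad \Lambda=\log^2(1/\varepsilon),\qquad \varphi(z)=z-z^{3/2}.
$$

Let $z_k^0$, $z_k^+$ and $-z_k^-$ be the functions $z_k$ of (13) for $\tau'=\tau$, $\tau+K\varepsilon$ and $\tau-K\varepsilon$, respectively. If $\rho_k,\rho_{k+1}\le\rho$, the mean value theorem and (14) give, at equal times,
$$
z_k^\pm=K\varepsilon\pm z_k^0+O(K\varepsilon\rho). \tag{15}
$$

The following statement will be proved by induction.

$(\mathcal H_i)$: $\rho_1,\dots,\rho_{i+1}\le\rho$. For both $z=z^+$ and $z=z^-$, the functions $z_1,\dots,z_i$ are positive and
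$$
|z_k(\sigma)-z_{k-1}(\sigma)|\le\delta\,\varphi(z_{k-1}(\sigma))\qquad(2\le k\le i,\ \sigma\in\mathbb R). \tag{16}
$$

**Step 1: early times and the first vehicles.** Suppose only that $\rho_1,\dots,\rho_{i+1}\le\rho$. The claim is that, for a constant $C_1$,
$$
|z_i^\pm-K\varepsilon|\le C_1\varepsilon\quad\text{at points with }\min\{i,t\}\le2\Lambda. \tag{17}
$$
By (15), it suffices to prove $|z_i^0|\le C\varepsilon$ there. By (11), $\rho_1,\rho_2\le C\varepsilon$, so $\|z_1^0\|\le C\varepsilon$. Now let $i\ge2$, $\tau'=\tau$, $T=T_i$ and $n_1=\lceil\varepsilon^{-1/5}\rceil$.

At times $t\le-|\tau|$, the extension gives $|z_k^0|\le C\varepsilon$. Let $\tilde z_k$ equal $z_k^0$ at later times and zero otherwise. By its support property, $T$ does not use values from later times. Lemma 6(2) and (14) thus give
$$
|\tilde z_k-T\tilde z_{k-1}|\le C\big(n_1^2\rho^2+\varepsilon e^{-a_0|\sigma+k\tau|}\big)\qquad(\max\{2,i-n_1\}\le k\le i).
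$$
Iterating and applying Lemma 4(1) and 4(4) yields
$$
|\tilde z_i-T^n\tilde z_{i-n}|\le C(n_1^3\rho^2+\varepsilon)\le C\varepsilon\qquad(1\le n\le\min\{n_1,i-1\}).
$$
If $i\le n_1+1$, take $n=i-1$. Otherwise $i>2\Lambda$, so $t\le2\Lambda$. In that case $T^n\tilde z_{i-n}(\sigma)$ involves only times in $[-|\tau|,2\Lambda]$. Covering this interval by unit intervals and using Lemma 4(4) gives $\sum_{n\le n_1}|T^n\tilde z_{i-n}(\sigma)|\le C\rho\Lambda$. Some term is therefore at most $C\rho\Lambda/n_1\le\varepsilon$. This proves (17).

Choose $K=8(C_1+1)/\delta$. Then $z_i^\pm\ge K\varepsilon/2$ in the region of (17), which gives $(\mathcal H_1)$. Applying (17) to $i$ and $i-1$ also proves (16) for $k=i$ wherever $\min\{i,t\}\le\Lambda$.

**Step 2: consequences of $(\mathcal H_i)$.** Positivity of both $z_k^+$ and $z_k^-$, together with (15), gives $|z_k^0|\le2K\varepsilon$ and $z_k^\pm\le3K\varepsilon$ for $k\le i$. Lemma 6(3), followed by (11), then gives
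$$
\rho_{i+1},\ \rho_{i+2}\le CK\varepsilon\le\rho. \tag{18}
$$

Let $z$ be $z^+$ or $z^-$. Since $z_k\ge K\varepsilon/2$ at times $t\le0$, one has $\Omega_k\le\delta\langle z_k\rangle$. Hence $|D_k|\le C\langle z_k\rangle$ for $k\le i$, by Lemma 6(1) and (16), or by (14) when $k=1$. Lemma 6(2), with $k$ in place of $i$, and (16) now give
$$
|(I-T_k)z_{k-1}|\le C\delta\langle z_{k-1}\rangle\qquad(2\le k\le i).
$$
For $g=z_{k-1}$, Lemma 4(5) yields $|g(y)-g(x)|\le C\delta\langle g\rangle(x)$ when $|x-y|\le1$. Summing over unit steps gives $|g(y)-g(x)|\le C\delta e^{a_0|x-y|}\langle g\rangle(x)$ for all $y$. Thus $\langle g\rangle\le g+C\delta\langle g\rangle$, and so $\langle g\rangle\le2g$.

It follows that $g$ changes by a factor of at most $1+C\delta$ over a unit step. Combining this with (16), or using (17) if $i=1$, gives
$$
\langle D_k\rangle+\langle z_k\rangle+\Omega_k\le Cz_k,\qquad z_k(y)\le Ce^{C\delta(|k-l|+|x-y|)}z_l(x)\qquad(k,l\le i). \tag{19}
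$$

**Step 3: the induction step.** Assume $(\mathcal H_{i-1})$. By (18), $\rho_{i+1}\le\rho$. It remains to prove (16) for $k=i$, which also gives $z_i>0$. Fix a sign and a point $(i,\sigma)$ with time $t$. By Step 1, one may assume $\min\{i,t\}>\Lambda$. Put
$$
Z=z_{i-1}(\sigma)\le3K\varepsilon,\qquad n=\lceil(2/c_0)\log(1/Z)\rceil,\qquad T=T_i .
$$
By (19), comparison with $z_1$ and with time zero gives $Z\ge c\varepsilon e^{-C\delta\min\{i,t\}}$. Since $\min\{i,t\}>\log^2(1/\varepsilon)$, this implies
$$
\min\{i,t\}\ge\frac{\log(1/Z)}{C\delta}.
$$
For small $\delta$, it follows that $i\ge n+3$, and that for $i-n-2\le k\le i$
$$
\Omega_k(y)\le e^{-b(y+k\tau')}\le Z^2e^{b|y-\sigma|}.
$$
For the same $k$, (19) gives $\langle D_k\rangle(y)\le CZe^{C\delta(n+|y-\sigma|)}$. When $k=i$, this also uses Lemma 6(1). For small $\delta$ and $\varepsilon$, Lemma 6(2) therefore becomes
$$
|(z_k-Tz_{k-1})(y)|\le CZ^{1.9}e^{b|y-\sigma|}\qquad(i-n-1\le k\le i). \tag{20}
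$$

Let $\ell$ be the tangent line to the concave function $\varphi$ at $Z$. For a fixed $\varsigma\in\{-1,1\}$, define
$$
Y_k=\delta\,\ell(z_{k-1})-\varsigma(z_k-z_{k-1}).
$$
The aim is to show $Y_i(\sigma)\ge0$. For $2\le k<i$, (16) gives $0\le\delta(\ell-\varphi)(z_{k-1})\le Y_k\le1$. Moreover, at every point,
$$
Y_k+Y_{k-1}\ge c\delta^3Z^{3/2}\qquad(3\le k<i). \tag{21}
$$
To see this, note that $(\ell-\varphi)(Z+\theta Z)=Z^{3/2}\big((1+\theta)^{3/2}-1-\tfrac32\theta\big)$. This proves (21) if $z_{k-1}$ or $z_{k-2}$ differs from $Z$ by at least $\delta Z/8$. Otherwise $|z_{k-1}-z_{k-2}|\le\delta Z/4$ and $\ell(z_{k-2})\ge Z/2$, so $Y_{k-1}\ge\delta Z/4$.

Because $T1=1$, the functions $Y_k$ also satisfy (20) for $i-n\le k\le i$. Iterating, with Lemma 4(3) and $e^{rn}\le CZ^{-0.05}$, gives
$$
Y_i(\sigma)=(T^mY_{i-m})(\sigma)+O(Z^{1.8}),\qquad m=n,\ n+1.
$$
Add these two identities. By Lemma 4(1), the negative parts of the kernels contribute at most $Ce^{-c_0n}\le CZ^2$. By Lemma 4(2) and (21),
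$$
2Y_i(\sigma)\ge c\,n^{-1/2}\delta^3Z^{3/2}-CZ^{1.8}.
$$
This is positive for small $\varepsilon_0$, since $Z\le3K\varepsilon_0$ and $n=O(\log(1/Z))$. Taking both values of $\varsigma$ proves $(\mathcal H_i)$.

Thus (18) holds for all $i$, which gives the first bound in (7). By (12), $q_{i-1}-q_i=\tau+O(K\varepsilon)$ and $\dot q_i=1+O(K\varepsilon)$, which gives the second. Convergence follows by induction on $i$ from (11), restarted at large times. ∎

## V. Evaluation

The assumptions involve only frozen operating points and can often be checked by hand. Consider first the constant headway controller
$$
\dot v_i=\alpha(g_i-g^\circ-hv_i)+\tilde\alpha(v_{i-1}-v_i)-w(s_i),
$$
with positive parameters and an uncompensated grade term $w$. Here
$$
G_p(\lambda)=\frac{\tilde\alpha\lambda+\alpha}{\lambda^2+(\tilde\alpha+\alpha h)\lambda+\alpha},\qquad h_p=h,\qquad \bar v(p)=\frac{g^\circ+p/\alpha}{\tau-h}.
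$$
Assumption 2 is equivalent to $\alpha h^2+2\tilde\alpha h>2$.

In SI units, take $\alpha=0.25$, $\tilde\alpha=0.9$, $h=1$, $g^\circ=20$, $\tau=2$ and $|p|\le0.75$. All three assumptions hold, and $\bar v$ ranges from 17 to 23 m/s. The zero of $G_p$ lies to the right of its two real poles, so the impulse response changes sign and the induced $\mathcal L_\infty$ gain exceeds one. Theorem 2 nevertheless gives a string stable motion with a time gap of exactly two seconds on every sufficiently slowly varying road. This motion is faster uphill, which agrees with the concern raised in [1] about constant headway control.

Next, replace $g^\circ+hv$ by $g^\circ+hv+\tilde hv^2$ with $\tilde h>0$. On a level road, resonance occurs at $\bar v=\sqrt{g^\circ/\tilde h}$, which is the velocity of maximal traffic flow. By Theorem 3, the uniform bound (8) holds at every other positive velocity and fails at this one.

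Finally, consider a delay-based controller without leader information:
$$
\dot v_i=\alpha\big(s_{i-1}(t-\Delta t)-s_i-h(v_i-w_1(s_i))\big)+\tilde\alpha\big(v_{i-1}(t-\Delta t)-v_i\big)-w_2(s_i).
$$
Here $w_1$ is a planned velocity and $w_2$ is an unknown grade term. By Remark 2, this is (1) with $\tau=0$. It has the same $G_p$, and $\bar v(p)=p_1-p_2/(\alpha h)$, which is required to be positive. Assumption 3 holds automatically. Hence the same inequality on the gains ensures string stability for any compact range of such velocities, provided that $w$ varies slowly enough.

## VI. Conclusions

On slowly varying roads, the frozen linear test and a nonzero wave speed imply that identical nonlinear vehicles have a locally string stable delay-based motion. The controller need not be designed for this policy, and it needs no leader information. Near a level road that affects the equilibrium gap, a nonzero wave speed is also necessary for a uniform linear gain.

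The estimates are local, the lead vehicle must stay near the velocity profile of the motion, and the constants have not been optimized. Abrupt changes of road, heterogeneous vehicles and the possibility of a nonlinear gain at resonance are not covered.

## Appendix: Proofs

### A. An inversion lemma

The following is a slowly varying form of Wiener's lemma.

**Lemma 7.** *Let matrix functions $m_p$, $p\in\mathcal W$, satisfy*
$$
|m_p(\theta)|\le C_0e^{-\nu|\theta|},\quad |m_p(\theta)-m_{p'}(\theta)|\le C_0|p-p'|e^{-\nu|\theta|},\quad |(I+\hat m_p(\mathrm j\omega))^{-1}|\le C_0 .
$$
*There are $\nu',\eta',C>0$, depending only on $\nu$, $C_0$ and the dimension, with the following property. If $\eta\le\eta'$, $p(\cdot)$ is $\eta$-Lipschitz and $|M(x,y)-m_{p(x)}(y-x)|\le\eta e^{-\nu|x-y|}$, then $(I+M)^{-1}=I+L$, where*
$$
|L(x,y)-l_{p(x)}(y-x)|\le C\eta e^{-\nu'|x-y|},\quad |l_p(\theta)|\le Ce^{-\nu'|\theta|},\quad I+\hat l_p=(I+\hat m_p)^{-1}.
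$$
*Holomorphic dependence of $M$ on a parameter, with $m_p$ and $p(\cdot)$ fixed, passes to $L$.*

*Proof.* Since $\hat m_p'$ is bounded, $I+\hat m_p$ has a uniformly bounded inverse in a strip about the imaginary axis. In the formula $\hat l_p=-\hat m_p+\hat m_p^2(I+\hat m_p)^{-1}$, the last term is integrable on vertical lines by Plancherel's theorem. Shifting the inversion contour gives exponential decay of $l_p$. The resolvent identity gives Lipschitz dependence on $p$, with a smaller decay rate.

Write $\|M\|_\nu=\sup e^{\nu|x-y|}|M(x,y)|$. For $\nu_2<\nu_1$, both products of kernels $M_1,M_2$ have $\nu_2$-norm at most $2(\nu_1-\nu_2)^{-1}\|M_1\|_{\nu_1}\|M_2\|_{\nu_2}$. Let $L_0(x,y)=l_{p(x)}(y-x)$. Both products of $I+M$ and $I+L_0$ differ from $I$ by a kernel of norm $O(\eta)$, for a fixed decay rate. A Neumann series completes the proof. ∎

The function $I+\hat m_p$ is called the *frozen symbol* of $I+M$.

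### B. Proof of Proposition 1

Here $\tau'=\tau$. Let $\mathcal U$ be the set of vector functions $u$ whose supremum norm and Lipschitz constant are at most $C_2\mu$, with $C_2$ to be chosen. This set is convex and compact for locally uniform convergence.

For $u\in\mathcal U$, solve $S'=\bar v(w(S))+\mathsf e^{\mathrm T}u$ with $S(0)=0$. Put $p=w\circ S$ and $\Xi=\bar\xi(p)+u$. Then (2) reads $u'-\mathcal Lu=\mathcal N(u)$, where
$$
(\mathcal Lu)(\sigma)=f_g\int_\sigma^{\sigma+\tau}\mathsf e^{\mathrm T}u+f_v\,\mathsf e^{\mathrm T}u(\sigma+\tau)+f_\xi u(\sigma),
$$
the derivatives are taken at $p(\sigma)$, and $\|\mathcal N(u)\|\le C(\mu+\|u\|^2)$. Taking a Schur complement in $\lambda I-A_p-e^{\tau\lambda}(B_p+\lambda\tilde B_p)\mathsf e^{\mathrm T}$ gives
$$
\det\big(\lambda I-\hat{\mathcal L}_p(\lambda)\big)=\det(\lambda I-A_p)\,\frac{1-H_p(\lambda)}{\lambda}. \tag{22}
$$
By Assumptions 2 and 3, this has no zero on the imaginary axis.

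The operator $(1+\partial)^{-1}(\partial-\mathcal L)$ is the identity plus an exponentially decaying kernel. Its frozen symbol is $(1+\lambda)^{-1}(\lambda I-\hat{\mathcal L}_p)$, so Lemma 7 applies. Hence $\tilde u'-\mathcal L\tilde u=\mathcal N(u)$ has a unique bounded solution, and $\|\tilde u\|+\|\tilde u'\|\le C(\mu+C_2^2\mu^2)$.

For $C_2$ large and $\mu_0$ small, $u\mapsto\tilde u$ maps $\mathcal U$ to itself. It is continuous, because a locally uniform limit of solutions solves the limiting equation, whose bounded solution is unique. The Schauder–Tychonoff theorem gives a fixed point. It satisfies $|\Xi-\bar\xi(p)|+|\Xi'|\le C\mu$, which implies (5).

A second motion in the stated neighborhood gives a platoon solution on all of $\mathbb R$ with $d_i=0$, $z_i=0$ and a common error $\rho_i=\bar\rho\le C(\varepsilon_1+\mu)$. The proof of Lemma 6(3), which uses only the existence just shown, gives $\bar\rho\le C\bar\rho^2$. Hence $\bar\rho=0$ for small $\varepsilon_1$ and $\mu_0$. ∎

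### C. Proof of Lemma 4

*Part 3.* For $\operatorname{Re}\beta\ge r$, the frozen symbol of $I-e^{-\beta}T$ has modulus at least $1-e^{-r}$. Lemma 7 gives $(I-e^{-\beta}T)^{-1}=I+R_\beta$ with $|R_\beta(x,y)|\le C_re^{-a_r|x-y|}$. The claim follows from Cauchy's formula
$$
T^n(x,y)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{n\beta}R_\beta(x,y)\,d\omega,\qquad\beta=r+\mathrm j\omega. \tag{23}
$$

*Part 5.* Define $T^\sharp(x,y)=\int_y^\infty T(x,\theta)d\theta$ for $y>x$, and $T^\sharp(x,y)=-\int_{-\infty}^yT(x,\theta)d\theta$ for $y<x$. Since $T1=1$, one has $(T-I)g=T^\sharp g'$. With $M=T^\sharp-T$, it follows that
$$
(I-T)\Big(\psi-\int^{x}\psi\Big)=(I+M)\psi \tag{24}
$$
for any choice of primitive. The frozen symbol of $I+M$ is $(1-H_p(\lambda))(1-1/\lambda)$. It equals $\gamma_p$ at zero, tends to one at infinity and has no imaginary zero. Lemma 7 gives an inverse $I+L$. Choose $4a_0$ smaller than both $a$ and the decay rate of $L$.

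Given $g$, let $\psi(x)=-\int_x^\infty e^{x-\theta}g'(\theta)d\theta$. Then $g(y)-g(x)=\psi(y)-\psi(x)-\int_x^y\psi$. By (24), $\psi=(I+L)(I-T)g=O(\Omega)$, which proves part 5.

*Parts 1 and 2.* The sign of $\gamma_p$ is constant on $\mathcal W$. Reflection of the real line replaces $H_p(\lambda)$ by $H_p(-\lambda)$, so assume $\gamma_p>0$.

**Tails.** For a fixed small $\lambda_0>0$, (4) and Assumption 2 give $\sup_{p,\omega}|H_p(-\lambda_0+\mathrm j\omega)|<1$. Apply the proof of part 3 to a constant multiple of $T(x,y)e^{-\lambda_0(y-x)}$. This gives $|T^n(x,y)|\le Ce^{-cn+\lambda_0(y-x)}$. Together with part 3 for $r=1$, it shows that $|T^n(x,\cdot)|$ has mass at most $Ce^{-cn}$ outside a window
$$
c_3n\le y-x\le C_3n. \tag{25}
$$
Take $c_3<\frac12\min\gamma_p$ and $C_3>2\max\gamma_p$.

**Exponential solutions.** For bounded complex $\psi$, define
$$
\mathcal G(\psi)(x)=\int T(x,y)\exp\Big(\psi(y)-\psi(x)-\int_x^y\psi\Big)dy .
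$$
This map is holomorphic and uniformly bounded on a fixed ball, with $\mathcal G(0)=1$ and $\mathcal G'(0)=-(I+M)$. By the inverse function theorem, $\mathcal G(\psi_\beta)=e^\beta$ has a solution for $\beta$ in a disc independent of $T$. It is holomorphic in $\beta$, real for real $\beta$, and satisfies $\|\psi_\beta\|\le C|\beta|$.

The small solution of $H_p(\lambda)=e^\beta$ is
$$
\lambda_p(\beta)=\beta/\gamma_p-\kappa_p\beta^2/\gamma_p^3+O(\beta^3).
$$
By (9), $\mathcal G(-\lambda_{p(\cdot)}(\beta))=e^\beta+O(\eta)$. The local inverse of $\mathcal G$ is Lipschitz, so
$$
\psi_\beta(x)=-\lambda_{p(x)}(\beta)+O(\eta). \tag{26}
$$
By Cauchy's estimates, (26) can be differentiated in $\beta$ on a smaller disc.

**The resolvent.** Put $\phi_\beta(x)=\exp(\psi_\beta(x)-\int_0^x\psi_\beta)$ and $T_\beta=e^{-\beta}\phi_\beta^{-1}T\phi_\beta$. Then $T_\beta1=1$ and $\|T_\beta-T\|_{a/2}\le C|\beta|$. Form $M_\beta$ from $T_\beta$ as in (24). Lemma 7 gives $(I+M_\beta)^{-1}=I+L_\beta$. The function
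$$
\Theta(\beta)=e^{\psi_\beta(x)-\psi_\beta(y)}\Big(1+\int L_\beta(\theta,y)\,d\theta\Big)=\frac1{\gamma_{p(y)}}+O(\eta+|\beta|)
$$
is holomorphic, and real for real $\beta$.

Choose $\omega_0$ small, then $r$ much smaller, and then $\eta$ much smaller than $r$. For $\beta=r+\mathrm j\omega$ with $|\omega|\le\omega_0$, (26) gives $\operatorname{Re}\psi_\beta\le-cr$. With $Ju(x)=\int_x^\infty u$, the operator $\phi_\beta(I+J)(I+L_\beta)\phi_\beta^{-1}$ is therefore bounded. By (24) it is a right inverse of $I-e^{-\beta}T$, so it equals $I+R_\beta$. Thus, for $y>x$,
$$
R_\beta(x,y)=\Theta(\beta)\exp\Big(\int_x^y\psi_\beta\Big)+O(e^{-a_1(y-x)}).
$$
For $\omega_0\le|\omega|\le\pi$, the frozen symbol of $I-e^{-\beta}T$ is bounded away from zero independently of $r$. Lemma 7 then gives $R_\beta(x,y)=O(e^{-a_1|x-y|})$. In both estimates, $a_1>0$ can be taken independent of $r$.

For $r<a_1c_3/2$, (23) now gives, in the window (25),
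$$
T^n(x,y)=\frac1{2\pi\mathrm j}\int_{r-\mathrm j\omega_0}^{r+\mathrm j\omega_0}e^{\Phi(\beta)}\Theta(\beta)\,d\beta+O(e^{-cn}),\qquad \Phi(\beta)=n\beta+\int_x^y\psi_\beta . \tag{27}
$$

**The saddle point.** On $|\beta|\le2\omega_0$, (25) and (26) give $\operatorname{Re}\Phi''\ge cn$, and the first three derivatives of $\Phi$ are $O(n)$. Also $\Phi(0)=0$. For real $\beta_1\in[-r,r]$, it follows that
$$
\operatorname{Re}\Phi(\beta_1+\mathrm j\omega)\le\Phi(\beta_1)-cn\omega^2\le Crn-cn\omega^2 .
$$
Let $\beta_*$ minimize $\Phi$ on $[-r,r]$, and move the segment in (27) to $\operatorname{Re}\beta=\beta_*$. The horizontal sides contribute $O(e^{-cn})$ when $r$ is small compared with $\omega_0^2$.

If $\beta_*=\pm r$, strong convexity gives $\Phi(\beta_*)\le-cnr^2$, so the whole integral is exponentially small. Otherwise $\Phi'(\beta_*)=0$, and Laplace's method gives
$$
T^n(x,y)=\frac{e^{\Phi(\beta_*)}}{\sqrt{2\pi\Phi''(\beta_*)}}\big(\Theta(\beta_*)+O(n^{-1/2})\big)+O(e^{-cn}). \tag{28}
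$$
The first term is positive for large $n$. In both cases $T^n(x,y)\ge-Ce^{-cn}$ throughout a window of length $O(n)$. This proves part 1 for large $n$, and part 3 covers the remaining $n$. The bound on $\int|T^n|$ follows from $T^n1=1$.

By (26), $\Phi'(0)=n-\int_x^y(1/\gamma_{p(\theta)}+O(\eta))\,d\theta$ vanishes at some $y_0$ well inside the window. For $|y-y_0|\le1$, and for both $n$ and $n+1$, one has $\Phi'(0)=O(1)$. Hence $\beta_*$ and $\Phi(\beta_*)$ are $O(1/n)$. By (28), both kernels are at least $cn^{-1/2}$ on this interval, which proves part 2.

*Part 4.* Return to the original orientation. For a small fixed $\nu\le a_0$, let $\chi_n(x)=\int_0^{x-n\tau'-\theta}e^{-\nu|y|}dy$. Since $T1=1$ and $\int T(x,y)(y-x-\tau')dy=-h_{p(x)}+O(\eta)$,
$$
(\chi_n-T\chi_{n+1})(x)=e^{-\nu|x-n\tau'-\theta|}\big(h_{p(x)}+O(\nu+\eta)\big).
$$
By Remark 1, this lies between $ce^{-a_0|x-n\tau'-\theta|}$ and $C$. The sum $\sum_{n<m}T^n(\chi_n-T\chi_{n+1})=\chi_0-T^m\chi_m$ is bounded, by part 1. Replacing each kernel $T^n$ by $|T^n|=T^n+2(T^n)_-$ changes the sum by at most $C\sum_ne^{-c_0n}$. ∎

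### D. Proof of Lemma 5

Let $\Pi_p$ solve $(A_p+4aI)^{\mathrm T}\Pi_p+\Pi_p(A_p+4aI)=-I$. It is uniformly positive definite and Lipschitz in $p$. For small $\eta$, the quadratic form given by $\Pi_{p(x)}$ is a Lyapunov function (compare [18, Sec. 9.6]). The transition matrix of $A$ therefore satisfies $|\Psi(x,y)|\le Ce^{-4a(x-y)}$ for $x\ge y$. Variation of constants gives $|\Psi(x,y)-e^{A_{p(x)}(x-y)}|\le C\eta e^{-2a(x-y)}$.

The function $\tilde D=D-\tilde Bu(\cdot+\tau')$ satisfies
$$
\tilde D'=A\tilde D+(B+A\tilde B-\tilde B')u(\cdot+\tau')+R .
$$
Integrating from $-\infty$ gives both estimates, with
$$
P(x,y)=\mathsf e^{\mathrm T}\Psi(x,y-\tau')\,(B+A\tilde B-\tilde B')(y-\tau')\,\mathbf 1_{y\le x+\tau'} .
$$
This kernel is within $C\eta e^{-2a|x-y|}$ of $\check H_{p(x)}(y-x)$. As $H_p(0)=1$, one has $V(y)/(PV)(x)=1+O(\eta(1+|x-y|))$, which proves admissibility. ∎

### E. Proof of Lemma 6

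Write (1), with the added term, as
$$
X_k'=F\big(X_k,S_{k-1}(\cdot+\tau'),V_{k-1}(\cdot+\tau')\big)+(0,d_k).
$$
For bounded gaps, velocities and states $\xi$, the first two derivatives of $F$ are bounded uniformly in position. By (5), the arguments of $f$ for vehicles $1,\dots,i+1$ are within $C(\mu+\rho)$ of an operating point. Hence their $\dot g_k$ and $\dot\xi_k$ are $O(\mu+\rho)$. For $k\ge2$, the derivatives of $F$ along vehicle $k$ are therefore $C(\mu+\rho)$-slow, with $p=w\circ S_k$. By (14), so are their averages over the segment joining vehicles $k$ and $k+1$.

*Part 1.* Subtract the equations of these two vehicles. Then $D_k$ satisfies (10) with the averaged coefficients, $u=u_{k-1}$ and $|R|\le C\Omega_k$. Apply Lemma 5.

*Part 2.* Let $P$ be the kernel given by the derivatives of $F$ along vehicle $i$, and put $T_iu=P(V_iu)/PV_i$. These derivatives differ from the averaged coefficients in part 1 by $O(E)$. Moving the difference into $R$ gives
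$$
u_k=Pu_{k-1}+O(E^2+\Omega_k).
$$
The function $X_i'-(0,d_i)$ is Lipschitz and has first entry $V_i$. By the chain rule, it satisfies (10) with the coefficients of vehicle $i$, $u=V_{i-1}$ and $R=A\,(0,d_i)$. Hence $V_i=PV_{i-1}+O(\Omega_i)$, and so $PV_i=V_k+O(E+\Omega_i)$. Also $V_iz_{k-1}=u_{k-1}+O(E^2)$. Since $PV_i$ and $V_k$ are bounded below,
$$
T_iz_{k-1}=\frac{u_k+O(E^2+\Omega_k)}{PV_i}=z_k+O(E^2+E\Omega_i+\Omega_k).
$$

*Part 3.* Fix $\sigma_0$, and shift the delay-based motion in time so that $S(\sigma_0)=S_i(\sigma_0)$. Put $u=S_i-S$ and $D=X_{i+1}-X$. By (12),
$$
|u|+|u'|+|D|\le C(\rho_i+\rho_{i+1})(1+|\sigma-\sigma_0|).
$$
Let $\Omega(\sigma)=\big(\|z_i\|+\|d_{i+1}\|+\rho_i^2+\rho_{i+1}^2\big)e^{a_0|\sigma-\sigma_0|}$. Taylor's theorem shows that (10) holds with the derivatives of $F$ along $X$ and with $|R|\le C\Omega$.

Let $P$ be the corresponding kernel. Since $\mathsf e^{\mathrm T}D=u+u_i$, Lemma 5 gives $|(I-P)u|\le C\Omega$. Differentiating (2) gives $PS'=S'$. The admissible operator $Tg=P(S'g)/S'$ therefore satisfies $|(I-T)(u/S')|\le C\Omega$.

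Lemma 4(5), summed over unit steps from $u(\sigma_0)=0$, yields $|u|\le C\Omega$. Lemma 5 then yields $|D|\le C\Omega$. The error $e_{i+1}$ at the time of $(i+1,\sigma_0)$ is at most $C(|D(\sigma_0)|+|u(\sigma_0+\tau)|)\le C\Omega(\sigma_0)$. As $\sigma_0$ is arbitrary, the claim follows. ∎

### F. Proof of Theorem 3

Put $\tau=\tau'=\bar g/\bar v$, and suppose first that $\tau\ne h_0$. The Jacobian of $\xi\mapsto f(\tau\mathsf e^{\mathrm T}\xi,\mathsf e^{\mathrm T}\xi,\xi,0)$ is $\hat{\mathcal L}_0(0)$, which is nonsingular by (22). The implicit function theorem gives Assumption 1 on a small ball $\mathcal W$ about zero.

Assumptions 2 and 3 persist on a smaller ball. For the frequency condition, this follows from (4) at low frequencies, strict properness at high frequencies and compactness in between. By (5), the profiles lie within $C(\|w\|+\|w'\|)$ of $(\bar g,\bar\xi)$. Theorem 2 now gives (8).

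Suppose next that $\tau=h_0$. Choose $p_0$ with $G^w(0)p_0\ne0$. Take zero initial errors, $s_0(t)=\bar vt$ and $w(s)=\varepsilon p_0\cos(\omega s/\bar v)$ with $0<\omega\le1$. For fixed $N$ and $t$, divide (8) by $\varepsilon$ and let $\varepsilon\to0$. The linearized solution obeys the same estimate for all $t$.

Since $A_0$ is Hurwitz, the linearized position errors converge to $\operatorname{Re}\big(\hat s_ie^{\mathrm j\omega(t-i\tau)}\big)$, where
$$
\hat s_0=0,\qquad \hat s_i=H_0(\mathrm j\omega)\hat s_{i-1}+G^w(\mathrm j\omega)p_0 .
$$
At resonance, $H_0(\mathrm j\omega)=1+O(\omega^2)$. For $\omega=c/\sqrt N$ with $c$ small, all powers $H_0(\mathrm j\omega)^l$ with $l<N$ have real part at least $1/2$. The velocity amplitude of vehicle $N$ is then $\omega|\hat s_N|\ge c\sqrt N$. ∎
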